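# Smoothed Online Linear Classification without Oracles: Efficient Algorithms with Approximation Ratio 1 + μ

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear classification against a smoothed adversary. In each round, the adversary draws a point of $\mathbb R^d$ from a distribution with density at most $1/\sigma$ relative to the Gaussian, and gives it any one of $k$ labels. No-regret algorithms exist for this problem, but they take exponential time or call an oracle for empirical risk minimization. Under standard lattice assumptions, vanishing regret at a polynomial rate is impossible in polynomial time.

We show that an arbitrarily small multiplicative slack removes this obstacle. For every fixed $\mu>0$, we give a polynomial-time algorithm whose expected number of mistakes in $T$ rounds is at most $1+\mu$ times that of the best linear classifier, plus $\mathrm{poly}(d,k)\,(T/\sigma)^{1/2+\mu}$. The adversary may be adaptive, and no margin is assumed. We obtain the same ratio under bandit feedback.

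## 1 Introduction

Online linear classification is one of the oldest problems in learning theory. A learner repeatedly sees a point, predicts one of $k$ labels, and then observes either the true label (full information) or only whether it was right (bandit feedback). It is compared with the linear classifier that makes the fewest mistakes in hindsight.

Against worst-case points this goal is hopeless, even for thresholds on a line. The *smoothed* model (Rakhlin et al., 2011; Haghtalab et al., 2021) therefore requires each point to come from a distribution with density at most $1/\sigma$ relative to a base measure. The distributions may be chosen adaptively, and the labels remain adversarial. Regret of order $\sqrt T$ then becomes possible.

The known algorithms are not efficient. They enumerate an exponentially large cover or call an oracle for empirical risk minimization (ERM), which is NP-hard for halfspaces. This cannot be repaired. Suppose an efficient algorithm had regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$. By online-to-batch conversion, it would agnostically learn halfspaces under the Gaussian in time $\mathrm{poly}(d/\varepsilon)$. That would contradict the subexponential hardness of LWE (Diakonikolas et al., 2023).

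So a polynomial-time learner must settle for *approximate* regret, in which the comparator's mistakes are multiplied by some ratio. How small can this ratio be? To our knowledge, no dimension-free ratio was known, even for $k=2$. We settle the question for the Gaussian base measure: **every ratio above 1 is achievable, for any number of labels.**

**Table 1.** Guarantees for smoothed online linear classification.

| Algorithm | Ratio | Additive term | Feedback | Restriction |
|---|---|---|---|---|
| Haghtalab et al. (2021) | $1$ | $\tilde O(\sqrt{dT\log(1/\sigma)})$ | full | $k=2$, exponential time |
| Voitovych et al. (2026) | $1$ | $\tilde O(d\sqrt{T/\sigma})$ | full | $k=2$, ERM oracle |
| Block and Simchowitz (2022) | n/a | $\mathrm{poly}(d,k,\log(T/\sigma))$ | full | realizable labels |
| PANEL (Section 3) | $1+\mu$ | $\mathrm{poly}(d,k)(T/\sigma)^{1/2+\mu}$ | full | |
| Bandit-PANEL (Section 4) | $1+\mu$ | $\mathrm{poly}(d,k)T^{2/3}\sigma^{-1/3}(T/\sigma)^{\mu}$ | bandit | |

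The algorithm has three layers.

1. Small groups of labels compete separately, and each round is charged to at most one group. This keeps $k$ out of the ratio.
2. Each group runs Hedge at every point of $\mathbb R^d$. No point is seen twice, so Hedge receives explicit *simulated* gains that no linear classifier can distinguish from the real ones.
3. To build these gains, we cut the data distribution into a few pieces on which low-degree moments control halfspaces. The cuts require optimizing polynomials over the sphere. This is hard in general, but we show that smoothness makes it tractable.

**Related work.** Oracle-efficient smoothed learners are due to Block et al. (2022), Haghtalab et al. (2022) and Voitovych et al. (2026). The Banditron (Kakade et al., 2008) is efficient, but competes with the hinge loss. Approximate regret was studied for online linear optimization by Kakade et al. (2009). Emamjomeh-Zadeh et al. (2021) obtain it for sleeping experts by aggregating learners for constant-size sub-problems. Our first layer uses their charging technique, with an aggregation rule that avoids their logarithmic factor. Beygelzimer et al. (2009) use tournaments for multiclass reductions.

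For i.i.d. data and $k=2$, localization gives constant ratios (Awasthi et al., 2017; Diakonikolas et al., 2018), and ratio $1+\mu$ on the sphere (Daniely, 2015). For general $k$, Diakonikolas, Iakovidis and Ma (2026) reach error $\tilde O(k^{3/2}\sqrt{\mathrm{opt}})+\varepsilon$ under the Gaussian in polynomial time. Diakonikolas, Kane and Ma (2026) reach $\tilde O(k\cdot\mathrm{opt})+\varepsilon$ under log-concave marginals. Diakonikolas, Iakovidis, Kane and Ma (2026) use Gaussian partitioning for i.i.d. learning under Gaussian-smooth marginals.

Our third layer combines localization with simulation by boosting (Trevisan et al., 2009), moment matching (Gollakota et al., 2023), and random tensor contractions (see, e.g., Ma et al., 2016).

## 2 Problem Setting and Preliminaries

Let $\gamma$ be the standard Gaussian measure, and let $k\ge2$ and $\sigma\in(0,1]$. In round $t=1,\dots,T$, the adversary uses the past to choose a distribution $D_t$ on $\mathbb R^d\times[k]$ whose first marginal is at most $\gamma/\sigma$. A pair $(x_t,y_t)\sim D_t$ is drawn, and the learner sees $x_t$ and predicts $\hat y_t$. It then observes $y_t$ under full information, or $\mathbb 1[\hat y_t=y_t]$ under bandit feedback.

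A *linear classifier* has the form $c(x)=\arg\max_{y\in[k]}(\langle w_y,x\rangle+b_y)$, with ties going to the smallest label. For $Q\subseteq[k]$, we write $c_Q$ for the same rule with the maximum restricted to $Q$. The benchmark is
$$L^*=\min_c\sum_{t=1}^T\mathbb 1[c(x_t)\ne y_t].$$

The uniform measure on the unit ball has density $O(\sqrt d)$ relative to $N(0,I/d)$. After rescaling, our results therefore also cover that base measure.

**Notation.** We write $\nu(\phi)=\int\phi\,d\nu$, and $\mathbb E_t$ for expectation given everything before round $t$. The class $\mathcal K_s$ consists of the indicators of intersections of at most $s$ halfspaces, each open, closed or trivial. Running times count real operations, including elementary functions and Gaussian sampling. Hidden constants depend only on $\mu$. Some come from compactness arguments, and we do not estimate them.

### 2.1 Preliminaries: Hedge and Hermite Tensors

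We use the following form of the Hedge guarantee (Freund and Schapire, 1997).

**Lemma 1.** *Let $\alpha\in(0,1]$ and $r_1,r_2,\ldots\in[0,1]^Q$, and let $g_b(y)\propto\exp(\alpha\sum_{b'<b}r_{b'}(y))$. For every $y^*\in Q$,*
$$\sum_b\big(r_b(y^*)-\langle g_b,r_b\rangle\big)\le\frac{\ln|Q|}{\alpha}+\alpha\sum_{b,y}r_b(y).$$

*Proof.* The logarithm of the total weight starts at $\ln|Q|$ and ends at no less than $\alpha\sum_br_b(y^*)$. Since $e^{\alpha r}\le1+(\alpha+\alpha^2)r$ on $[0,1]$, step $b$ increases it by at most $(\alpha+\alpha^2)\langle g_b,r_b\rangle$. ∎

The symmetric Hermite tensors $H_j(z)$ are defined by $e^{\langle u,z\rangle-|u|^2/2}=\sum_jH_j(z)(u,\dots,u)/j!$. In one dimension they are the Hermite polynomials $\mathrm{He}_j$. For a unit vector $w$ and $v_1,\dots,v_n\perp w$, factoring the exponential gives
$$H_j(z)(w,\dots,w,v_1,\dots,v_n)=\mathrm{He}_{j-n}(\langle w,z\rangle)\,H_n(z)(v_1,\dots,v_n).\tag{1}$$

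For a tensor $B$, let $\|B\|_F$ be its Frobenius norm, and let $\|B\|_{\rm inj}$ be the maximum of $B(u_1,\dots,u_n)$ over unit vectors. For symmetric $B$, Banach's theorem gives $\|B\|_{\rm inj}=\max_{|u|=1}|B(u,\dots,u)|$.

**Lemma 2** (Latała, 2006; Adamczak and Wolff, 2015, Theorem 1.3). *For a symmetric tensor $B$ of order $n\ge2$ and every $q\ge2$,*
$$\|\langle B,H_n\rangle\|_{L^q(\gamma)}\le C_n\big(q^{n/2}\|B\|_{\rm inj}+q^{(n-1)/2}\|B\|_F\big).$$

The cited theorem has one term for each expected derivative and each partition of its indices. Here only the $n$-th derivative has nonzero mean. We have bounded every partition norm except the injective one by $\|B\|_F$.

## 3 The Full-information Setting

Fix $\mu\in(0,1)$, and set $\lambda=\mu/4$ and $s=\lceil1/\lambda\rceil$. A *panel* is a nonempty set of at most $s$ labels. Each panel has its own learner, and the design has two properties.

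**Property 1.** Up to a slack of $\lambda$ and a factor of $1-2\lambda$, the chance of a mistake is covered by the loss of a single panel.

**Property 2.** If $c(x)=y$, then $c_Q(x)=y$ for every panel $Q$ containing $y$.

Section 3.1 combines the panels, Section 3.2 describes the learner for one panel, and Section 3.3 constructs its simulated gains.

### 3.1 The PANEL Algorithm for Many Labels

Panel $Q$ runs the algorithm SimHedge of Section 3.2 with parameter $M=1/\sigma$. Before round $t$, it holds a map $x\mapsto g_t^Q(\cdot\mid x)$ to distributions on $Q$.

> **Algorithm 1: PANEL.** In round $t$:
> 1. For each label $y$, compute $v_t(y)=\min_{Q\ni y}g_t^Q(y\mid x_t)$.
> 2. Draw $\hat y_t$ from any distribution $p_t$ with $p_t(y)\ge\min\{1,(v_t(y)-\lambda)_+/(1-2\lambda)\}$ for all $y$.
> 3. Observe $y_t$. If $v_t(y_t)<1-\lambda$, send $(x_t,y_t)$ to one panel attaining the minimum in $v_t(y_t)$.

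**Theorem 3.** *For every $\mu\in(0,1)$ there is a constant $C$ such that PANEL runs in time $(dkT/\sigma)^C$ and satisfies*
$$\mathbb E\sum_{t=1}^T\mathbb 1[\hat y_t\ne y_t]\le(1+\mu)\,\mathbb E L^*+(dk)^C\,(T/\sigma)^{1/2+\mu}.$$

The proof rests on three lemmas. Let $I_t^Q$ indicate that round $t$ is sent to $Q$, and put
$$\ell_t^Q(c)=I_t^Q\big(\mathbb 1[c_Q(x_t)=y_t]-g_t^Q(y_t\mid x_t)-\lambda\big),\qquad \mathrm{Reg}_Q=\sup_c\sum_t\mathbb E_t\,\ell^Q_t(c).$$

**Lemma 4.** *The distribution $p_t$ exists, and for every $c$,*
$$(1-2\lambda)(1-p_t(y_t))\le\mathbb 1[c(x_t)\neq y_t]+\sum_Q\ell_t^Q(c).$$

*Proof.* Every panel $Q$ has $\sum_{y\in Q}v_t(y)\le1$. Since $s\lambda\ge1$, the set $Y=\{y:v_t(y)>\lambda\}$ has fewer than $s$ elements. If $|Y|\ge2$, then $Y$ is a panel, so $\sum_{y\in Y}(v_t(y)-\lambda)\le1-2\lambda$. Hence the lower bounds in Step 2 sum to at most 1. This is also clear when $|Y|\le1$.

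Steps 2 and 3 give Property 1:
$$(1-2\lambda)(1-p_t(y_t))\le(1-\lambda-v_t(y_t))_+=\sum_QI_t^Q\big(1-g_t^Q(y_t\mid x_t)-\lambda\big).$$
The right side equals $\sum_Q\ell_t^Q(c)+\sum_QI_t^Q\mathbb 1[c_Q(x_t)\ne y_t]$. At most one $I_t^Q$ is nonzero, so Property 2 bounds the last sum by $\mathbb 1[c(x_t)\ne y_t]$. ∎

**Lemma 5.** *Suppose that $\mathbb E_t[I_t^Q\mathbb 1[x_t\in S]]\le M\gamma(S)$ for all $t$ and all measurable $S$. Let $Z=\max\{MT,4\}$. Then SimHedge with parameter $M$ runs in time $(dTZ)^{O(1)}$, and $\mathbb E\,\mathrm{Reg}_Q\le(2d)^{O(1)}Z^{1/2+\mu}$.*

Lemma 5 is proved in Section 3.2. The third lemma passes from conditional to realized losses.

**Lemma 6.** *Let $\bar L(c)=\sum_tD_t(c(x)\ne y)$. Then $\mathbb E\inf_c\bar L(c)\le\mathbb EL^*+O\big(k\sqrt{dT\ln(dkT/\sigma)}\big)$.*

*Proof.* Let $\zeta=\sigma/(k^2T)$ and $R=\sqrt{d/\zeta}$. Given a halfspace, round its unit normal to within $\zeta/R$ and its threshold to within $\zeta$. Then shift it inward by $3\zeta$ and intersect it with the ball of radius $R$. If its boundary misses the ball, use the ball or the empty set instead. This gives a subset that misses Gaussian measure $O(\zeta)$ and belongs to a fixed family of $(d/\zeta)^{O(d)}$ sets.

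The error set of $c$ is the union, over $y'\ne y$, of the sets $\{x:y'\text{ beats }y\}\times\{y\}$. Replace each halfspace by its subset. The resulting set lies inside the error set, and misses $D_t$-measure $O(k^2\zeta/\sigma)=O(1/T)$ of it. There are $(d/\zeta)^{O(dk^2)}$ such sets. Apply Azuma's inequality and a union bound to them. ∎

*Proof of Theorem 3.* Apply $\mathbb E_t$ to Lemma 4, sum over $t$, and take the infimum over $c$:
$$(1-2\lambda)\sum_t\mathbb E_t[1-p_t(y_t)]\le\inf_c\bar L(c)+\sum_Q\mathrm{Reg}_Q.$$
There are at most $k^s$ panels, and $1/(1-2\lambda)\le1+\mu$. Take expectations and use Lemmas 5 and 6. ∎

### 3.2 The SimHedge Algorithm for One Panel

SimHedge uses a subroutine that approximates an unknown function $f:\mathbb R^d\to[0,1]$. Given $\theta\in(0,1/2]$, write $m=\theta+\gamma(f)$. A *query* is a function $\phi:\mathbb R^d\to[-1,1]$. An answer is *valid* if it is within $m/N$ of $\gamma(f\phi)$, with $N$ as follows.

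**Lemma 7.** *Fix $s$ and $\alpha,\kappa\in(0,1/2]$. There is a randomized algorithm Simulate with the following properties, for some $N=\lceil(2d)^{O(1)}\theta^{-\kappa}\rceil$.*

1. *Given $\theta$ and a function $h:\mathbb R^d\to[0,1]$, it makes at most $N$ queries and outputs $\tilde f:\mathbb R^d\to[0,1]$.*
2. *It uses $(d/\theta)^{O(1)}$ operations and evaluations of $h$. The values of $\tilde f$ and of each query at $x$ can be computed from $x$ and $h(x)$ within the same bound.*
3. *For every $f$ and every fixed rule for answering queries, the probability that all answers received are valid but the following inequality fails is at most $\theta$:*
$$\sup_{\phi\in\mathcal K_s\cup\{h\}}\big|\gamma((f-\tilde f)\phi)\big|\le\alpha m.\tag{2}$$

The error in (2) is relative to the mass of $f$, which may be tiny. This is what gives a multiplicative guarantee.

Set $\alpha=\lambda/4$, $\kappa=\mu/2$ and $\theta=Z^{-1/2}$. Divide time into blocks of length
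$$n=\Big\lceil\frac{4N^2(N+1)\ln(5N/\theta)}{\theta M}\Big\rceil.$$
We drop the superscript $Q$.

> **Algorithm 2: SimHedge.** For block $b=1,2,\dots$:
> 1. Throughout the block, use $g_b(y\mid x)\propto\exp\big(\alpha\sum_{b'<b}\tilde f_{b',y}(x)\big)$ for $y\in Q$.
> 2. After the block, for each $y\in Q$, obtain $\tilde f_{b,y}$ from Simulate, with $h=g_b(y\mid\cdot)$ and fresh coins. Answer a query $\phi$ by
> $$\frac1{nM}\sum_{t\in\text{block }b}I_t\mathbb 1[y_t=y]\,\phi(x_t),$$
> clipped to $[-1,1]$ and rounded toward zero to a multiple of $\theta/(2N)$.

Let $f_{b,y}$ be the density, relative to $\gamma$, of the measure
$$S\mapsto\frac1{nM}\sum_{t\in\text{block }b}\mathbb E_t\big[I_t\mathbb 1[y_t=y,\ x_t\in S]\big].$$
It takes values in $[0,1]$. It is random, because the adversary adapts within the block.

**Lemma 8.** *For each $b$ and $y$, the pair $f_{b,y},\tilde f_{b,y}$ satisfies (2) with probability at least $1-2\theta$.*

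*Proof.* Condition on the past before the block and on the coins of Simulate, which are independent of the block. Each answer takes at most $5N/\theta$ values, so at most $(5N/\theta)^N$ different queries can arise.

Fix such a query $\phi$. Let $X_t=I_t\mathbb 1[y_t=y]\phi(x_t)$ and $\pi_t=\mathbb E_t[I_t\mathbb 1[y_t=y]]$. For $|a|\le1$ we have $\mathbb E_te^{aX_t}\le\exp(a\mathbb E_tX_t+a^2\pi_t)$. Take $a=\pm1/(2N)$ and apply Markov's inequality to the resulting supermartingales. With probability at least $1-2e^{-u}$,
$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le\frac1{2N}\sum_t\pi_t+2Nu.$$

Here $\sum_t\mathbb E_tX_t=nM\gamma(f_{b,y}\phi)$ and $\sum_t\pi_t=nM\gamma(f_{b,y})$. With $u=(N+1)\ln(5N/\theta)$, the right side is at most $nM\cdot m/(2N)$. Rounding adds at most $m/(2N)$ to the error of the answer. By a union bound, all answers are valid with probability at least $1-\theta$.

Next, condition on the block instead. This fixes $f_{b,y}$ and the answering rule, so part 3 of Lemma 7 applies. ∎

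*Proof of Lemma 5.* If $M>T$, then $\mathrm{Reg}_Q\le T\le\sqrt Z$. So assume $M\le T$, which gives $M\le\sqrt Z$. For the analysis, pad the last block with rounds in which nothing is sent.

Let $\varepsilon_{b,y}$ be the left side of (2), and let $e_{b,y}$ indicate that (2) fails. Then $\varepsilon_{b,y}\le\alpha\gamma(f_{b,y})+\theta+e_{b,y}$.

Fix $c$. The functions $K_y=\mathbb 1[c_Q=y]$ and the constant 1 belong to $\mathcal K_s$. Apply Lemma 1 at each $x$ with $y^*=c_Q(x)$, and integrate over $\gamma$:
$$\sum_{b,y}\gamma\big(\tilde f_{b,y}\,(K_y-g_b(y\mid\cdot))\big)\le\frac{\ln s}\alpha+\alpha\sum_{b,y}\gamma(\tilde f_{b,y}).$$
Replacing $\tilde f$ by $f$ on both sides costs at most $3\sum_{b,y}\varepsilon_{b,y}$. Since $4\alpha=\lambda$, we get
$$\sum_{b,y}\gamma\big(f_{b,y}\,(K_y-g_b(y\mid\cdot)-\lambda)\big)\le\frac{\ln s}\alpha+3\sum_{b,y}(\theta+e_{b,y}).$$

The left side times $nM$ is $\sum_t\mathbb E_t\ell_t^Q(c)$, and the right side does not depend on $c$. There are at most $T/n+1$ blocks, so Lemma 8 gives
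$$\mathbb E\,\mathrm{Reg}_Q=O(nM+\theta MT)\le(2d)^{O(1)}\theta^{-1-4\kappa}+O(\sqrt Z)\le(2d)^{O(1)}Z^{1/2+\mu}.$$

To evaluate $g_b$ at $x$, compute $g_1,\tilde f_1,g_2,\tilde f_2,\dots$ at $x$ in order and store the values. The running time is therefore polynomial. ∎

### 3.3 The Simulate Algorithm

We prove Lemma 7 with $8\alpha$ and $9\kappa$ in place of $\alpha$ and $\kappa$, which suffices after rescaling.

**Regular distributions.** A *window* is a function $\beta(z)=\exp(-(z-a)^2/(2\delta^2))$ on $\mathbb R$, with center $a$ and width $\delta>0$. A probability law $\nu$ on $\mathbb R$ is *regular* if $\nu(\beta)\le\gamma(\beta)^\kappa$ for every window. The regular laws form a convex, weakly closed set that contains $\gamma$. They have three further properties.

- Windows of width 1 give $\nu([a-1,a+1])\le\sqrt e\,e^{-\kappa a^2/4}$. So regular laws are uniformly subgaussian, their set is compact, and moments are continuous on it.
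- Letting $\delta\to0$ shows that they have no atoms.
- If $X$ is regular, $G$ is an independent standard Gaussian and $\rho\in(0,1)$, then $\rho X+\sqrt{1-\rho^2}\,G$ is regular. Indeed, averaging over $G$ turns $\beta$ into $c\beta'$, for a window $\beta'$ and $c\le1$ with $c\gamma(\beta')=\gamma(\beta)$. Then $c\gamma(\beta')^\kappa\le\gamma(\beta)^\kappa$.

Let $\mathcal M_r=\{(\nu(\mathrm{He}_j))_{j=1}^r:\nu\text{ regular}\}$. This set is compact and convex. By the third property, it is closed under $(a_j)_j\mapsto(\rho^ja_j)_j$ for $\rho\in[0,1]$. Distances to it are measured in $\ell_\infty$.

For a probability measure $P$ on $\mathbb R^d$, define
$$A_j=\mathbb E_PH_j(z),\qquad \mathbf a(u)=\big(A_j(u,\dots,u)\big)_{j=1}^r,\qquad\Lambda=\max_{1\le j\le r}\|A_j\|_{\rm inj}.$$
We call $P$ *$(r,\eta)$-regular* if $\mathrm{dist}(\mathbf a(u),\mathcal M_r)\le\eta$ for every unit vector $u$. For such $P$, moments control halfspaces.

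**Lemma 9.** *There are an even $r\ge2$ and $\eta>0$, depending only on $s,\alpha,\kappa$, with the following property. Let $P^+,P^-$ be nonnegative measures whose sum is an $(r,\eta)$-regular probability measure. Suppose that $|\int\langle u,z\rangle^j\,d(P^+-P^-)|\le\eta$ for all unit $u$ and all $0\le j\le r$. Then $|P^+(K)-P^-(K)|\le\alpha$ for all $K\in\mathcal K_s$.*

*Proof.* Otherwise, take counterexamples with $r=2n$ and $\eta=1/n$, in any dimensions. Map them to $\mathbb R^s$ using the unit normals of the halfspaces. We obtain measures $P_n^\pm$ and products of half-lines $K_n$, with endpoints in $[-\infty,\infty]$.

The first $2n$ Hermite moments of the $i$-th marginal of $P_n^++P_n^-$ are within $1/n$ of those of a regular law $\nu_{n,i}$. In particular, the moments of each fixed order are eventually bounded. Pass to a subsequence along which the endpoints converge, each $\nu_{n,i}$ converges to a regular $\nu_i$, and $P_n^\pm\to P_\infty^\pm$ weakly and in all moments.

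Subgaussian laws are determined by their moments, so the marginals of $P_\infty^++P_\infty^-$ are the $\nu_i$. Thus $P_\infty^+$ and $P_\infty^-$ are subgaussian. Every linear form has the same moments under both, so they are equal. Since the $\nu_i$ have no atoms, $P_n^+(K_n)-P_n^-(K_n)\to0$, a contradiction. ∎

Fix these $r$ and $\eta$ from now on.

**Finding an irregular direction.** The next lemma is the main computational step. For a density bound $e^q$, it reduces the search to a random subspace of constant dimension, with success probability $e^{-O(q)}$.

**Lemma 10.** *For every $\eta'>0$ there are $\tau_0>0$ and $C$, depending only on $r$ and $\eta'$, with the following property. Let $P\le e^q\gamma$ with $q\ge r$, and let $\|\hat A_j-A_j\|_F\le\tau_0$ for $1\le j\le r$. Draw independent standard Gaussian vectors $G_1,\dots,G_{r-1}$, and set*
$$V=\mathrm{span}\{\hat A_j(G_1,\dots,G_{j-1},\cdot):1\le j\le r\}.$$
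*For each fixed $\omega\in\mathbb R^r$ with $\|\omega\|_1\le1$, with probability at least $e^{-Cq}$,*
$$\max_{u\in V,\ |u|\le1}\langle\omega,\mathbf a(u)\rangle\ge\max_{|u|\le1}\langle\omega,\mathbf a(u)\rangle-\eta'(1+\Lambda).$$

*Proof.* Let $\Phi(u)=\langle\omega,\mathbf a(u)\rangle$, which is $r\Lambda$-Lipschitz on the unit ball. Let $u^*$ maximize $\Phi(u)-\frac{\eta'}2(1+\Lambda)|u|^2$ on the ball. Then $\Phi(u^*)\ge\max\Phi-\frac{\eta'}2(1+\Lambda)$. Projection onto the ball preserves $V$ and is nonexpansive, so it suffices to find a point of $V$ within $\eta'/(2r)$ of $u^*$.

We may assume $u^*\ne0$. Put $w=u^*/|u^*|$. By optimality, $\nabla\Phi(u^*)=\chi u^*$ for some $\chi\ge\eta'(1+\Lambda)$. Hence
$$u^*=\sum_{j=1}^rc_jA_j(w,\dots,w,\cdot),\qquad\sum_j|c_j|\le\frac r{\eta'(1+\Lambda)}.\tag{3}$$

*Step 1: partial contractions are small.* Fix $j$. Let $B_n$ be obtained from $A_j$ by inserting $w$ in $j-n$ slots and projecting the other $n$ slots onto $w^\perp$. We claim that
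$$\|B_n\|_F=O\big((1+\Lambda)q^{(n-1)/2}\big)\qquad(1\le n\le j).\tag{4}$$
For $n=1$, the norm is at most $\Lambda$. For $n\ge2$, let $q'=q/(q-1)$. By (1) and Hölder's inequality,
$$\|B_n\|_F^2=\mathbb E_P\big[\mathrm{He}_{j-n}(\langle w,z\rangle)\langle B_n,H_n(z)\rangle\big]\le\|\mathrm{He}_{j-n}(\langle w,z\rangle)\|_{L^{q'}(P)}\,\|\langle B_n,H_n\rangle\|_{L^q(P)}.$$

We have $(j-n)q'\le r$, and $r$ is even with $\mathbb E_P\langle w,z\rangle^r=O(1+\Lambda)$. So the first factor is $O(1+\Lambda)$. Since $P\le e^q\gamma$, the second factor is at most $e$ times the same norm under $\gamma$. Lemma 2 and $\|B_n\|_{\rm inj}\le\Lambda$ now give
$$\|B_n\|_F^2\le O(1+\Lambda)\big(q^{n/2}\Lambda+q^{(n-1)/2}\|B_n\|_F\big).$$
Put $Y=(1+\Lambda)q^{(n-1)/2}$. As $n/2\le n-1$, the right side is $O(Y^2+Y\|B_n\|_F)$. This proves (4).

*Step 2: a favorable draw.* Let $\Gamma\ge1$ be a large constant. With probability $e^{-O(q)}$, every $h_i=\langle G_i,w\rangle$ is at least $\Gamma\sqrt q$. Condition on such values. Then $G_i/h_i=w+G_i'/h_i$, where the $G_i'$ are independent standard Gaussians in $w^\perp$.

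Expand $A_j(G_1/h_1,\dots,G_{j-1}/h_{j-1},\cdot)$ multilinearly. The leading term is $A_j(w,\dots,w,\cdot)$. A term containing $n\ge1$ of the $G'_i$ has expected squared length at most
$$\frac{\|B_n\|_F^2+\|B_{n+1}\|_F^2}{(\Gamma^2q)^n}=O\big((1+\Lambda)^2/\Gamma^2\big),$$
by (4). Each $G_i/h_i$ has second-moment matrix at most $I$, so replacing $A_j$ by $\hat A_j$ adds expected error at most $\tau_0$.

Substitute these vectors into (3). We get a point of $V$ whose expected distance from $u^*$ is at most $(r/\eta')(O(1/\Gamma)+\tau_0)$. Choose $\Gamma$ and $\tau_0$ to make this at most $\eta'/(4r)$, and apply Markov's inequality. ∎

**Lemma 11.** *There are a constant $c_0>0$ and an algorithm Test with the following property. Let $P\le e^q\gamma$ with $q\ge r$. Test uses estimates of $A_1,\dots,A_r$ with Frobenius error at most $c_0$, and estimates of $O(q)$ values $\mathbb E_P\beta(\langle u,z\rangle)$ with error at most $c_0e^{-2\kappa q}$. It runs in time $e^{O(q)}d^{O(1)}\ln(2/\delta)$. With probability at least $1-\delta$, it does one of the following:*

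- *it correctly declares that $P$ is $(r,\eta)$-regular; or*
- *it returns a unit vector $u$ and a window $\beta$ with $\gamma(\beta)\le1-c_0$ and $\mathbb E_P\beta(\langle u,z\rangle)\ge\gamma(\beta)^\kappa$.*

*Proof.* Let $\eta'>0$ be a small constant. We first choose a set $\mathcal W$ of windows and a constant $\xi>0$ with this property: every law $\nu$ satisfying $\nu(\beta)\le(1+\xi)\gamma(\beta)^\kappa$ for all $\beta\in\mathcal W$ has its Hermite moments within $\eta'$ of $\mathcal M_r$.

Take the windows of width 1 with integer centers, together with the first $n$ members of a dense sequence of windows, and let $\xi=1/n$. Some $n$ must work. Otherwise, the counterexamples would be uniformly subgaussian, and a subsequence would converge to a regular law in all moments.

Test proceeds in three steps.

1. It draws $e^{O(q)}\ln(2/\delta)$ subspaces as in Lemma 10. It lists an $(\eta'/r)$-net of the unit sphere of each, and one arbitrary unit vector.
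2. Using the $\hat A_j$ and a fixed finite net of $\mathcal M_r$, it estimates $\mathrm{dist}(\mathbf a(u),\mathcal M_r)$ to within $\eta'/2$ for each listed $u$. It keeps the $u$ with the largest estimate.
3. For each of the $O(q)$ windows $\beta\in\mathcal W$ with $\gamma(\beta)\ge e^{-2q}$, it estimates $\mathbb E_P\beta(\langle u,z\rangle)$ to within $\frac\xi2\gamma(\beta)^\kappa$. If an estimate reaches $(1+\frac\xi2)\gamma(\beta)^\kappa$, it returns $(u,\beta)$. Otherwise it declares regularity.

A returned pair has the stated properties, since $\sup_{\mathcal W}\gamma(\beta)<1$.

Suppose Test declares regularity. Every unchecked window in $\mathcal W$ satisfies $\mathbb E_P\beta\le e^q\gamma(\beta)\le\gamma(\beta)^\kappa$. By the choice of $\mathcal W$, the kept vector has distance at most $\eta'$, so all listed vectors have distance at most $2\eta'$. Every unit vector in a drawn subspace then has distance at most $\eta'(2+\Lambda)$. The scaling property of $\mathcal M_r$ extends this bound to the unit ball of each subspace.

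Let $\Delta=\max_{|w|=1}\mathrm{dist}(\mathbf a(w),\mathcal M_r)$, attained at $w$. By duality, some $\omega$ with $\|\omega\|_1\le1$, depending only on $P$, satisfies
$$\langle\omega,\mathbf a(w)\rangle-\max_{\mathbf a\in\mathcal M_r}\langle\omega,\mathbf a\rangle=\Delta.$$
With probability at least $1-\delta$, one of the subspaces satisfies Lemma 10 for this $\omega$. Then $\Delta\le\eta'(3+2\Lambda)$. We also have $\Lambda\le\Delta+\max_{\mathbf a\in\mathcal M_r}\|\mathbf a\|_\infty$. For small enough $\eta'$, these two inequalities give $\Delta\le\eta$. ∎

**The algorithm.** Set
$$\theta_0=\alpha\theta/2,\qquad q=r+\ln(1/\theta_0),\qquad R=C_1\ln^{r/2}(d/\theta),$$
$$\tau=(2d)^{-C_2}\theta^{3\kappa},\qquad N=\lceil(2d)^{C_3}\theta^{-9\kappa}\rceil,$$
where the constants $C_1,C_2,C_3$ are chosen large, in that order.

For $P\le e^q\gamma$ and $p\ge q$, a monomial of degree at most $r$ has $L^p(P)$ norm $O(p^{r/2})$. Take $p$ to be a large multiple of $\ln(d/\theta)$, and $R$ at least twice this norm. Clipping the monomial to $[-R,R]$ then changes it in $L^1(P)$ by at most $R2^{-p}$. We can make this an arbitrarily small constant multiple of $d^{-r}$.

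The algorithm estimates integrals against $f$ by queries. It estimates integrals against $\tilde f$ to within $\theta/N$ by sampling from $\gamma$. A first query gives $\hat m$ with $|\hat m-m|\le m/N$.

To *check* a function $\phi$, it estimates $\gamma((f-\tilde f)\phi)$. The check *fails* if the estimate exceeds $2\tau\hat m$ in absolute value. Thus the true absolute value is at least $\tau m$ after a failed check, and at most $3\tau m$ after a passed one.

> **Algorithm 3: Simulate.** Start with $\tilde f\equiv\theta$, and let $J=4+2\ln(1/\theta)$. Whenever a check of $\phi$ fails, replace $\tilde f$ by $\min\{1,\tilde fe^{\pm\tau\phi/(2J)}\}$, with the sign of the estimate, and return to Step 1.
> 1. Check $1$ and $h$. Set $F=(f+\tilde f)/2$ and $U\equiv1$.
> 2. While the estimate of $\gamma(UF)$ is at least $\alpha\hat m$:
>    - (a) Set $W\equiv1$.
>    - (b) The normalization of $W\gamma$ is Gaussian. Let $z=z(x)$ be affine coordinates in which it is standard, and let $P$ be the normalization of $UWF\gamma$ in these coordinates. Run Test on $P$. If it returns $(u,\beta)$, multiply $W$ by $\beta(\langle u,z(x)\rangle)$ and repeat (b).
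>    - (c) For each monomial $\psi$ of degree at most $r$, check $UW\cdot\mathrm{clip}_{[-1,1]}(\psi(z)/R)$.
>    - (d) Call $UW$ a *piece*, and replace $U$ by $U(1-W)$.
> 3. Output $\tilde f$.

If the algorithm would exceed the query or time bounds derived below, or meets an undefined operation, it stops and outputs the current $\tilde f$.

*Proof of Lemma 7.* Give each sampling estimate and each call of Test failure probability $\theta/(2N)$. Each occurs at most $N$ times. Assume from now on that they all succeed and that all answers are valid.

*The pieces are large.* After Step 1 we have $\gamma(F)\le2m$. Within Step 2 we have $\gamma(UF)\ge\alpha m/2\ge\theta_0$.

Each update in (b) multiplies $\gamma(W)$ by $\gamma(\beta)$, and multiplies $\gamma(UWF)$ by at least $\gamma(\beta)^\kappa$. Therefore
$$\gamma(W)\ge\gamma(UWF)\ge\gamma(UF)\,\gamma(W)^\kappa.$$
Since $\kappa\le1/2$, this implies
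$$\gamma(W)\ge\theta_0^2,\qquad\gamma(UWF)\ge\theta_0^{2\kappa}\gamma(UF),\qquad\frac{dP}{d\gamma}\le\frac{\gamma(W)}{\gamma(UWF)}\le\frac1{\theta_0}\le e^q.\tag{5}$$

So (b) repeats $O(q)$ times per piece, and one pass through Step 2 creates $O(\theta^{-2\kappa})$ pieces. By (5), the $P$-expectation of a $[-1,1]$-valued function can be estimated to within $O(\theta^{-2\kappa}/N)$, as a ratio of two estimates. Together with the clipping bound, this supplies the accuracy that Test needs.

*Few checks fail.* Consider the nonnegative potential
$$\Psi=\gamma\big(f\ln(f/\tilde f)-f+\tilde f\big).$$
Initially $\Psi\le m(1+\ln(1/\theta))$. The integrand is at least $\tilde f/2-f$, so $\gamma(\tilde f)\le Jm$ as long as $\Psi$ has not increased.

Let $\zeta=\tau/(2J)$. Multiplying $\tilde f$ by $e^{\pm\zeta\phi}$ after a failed check changes $\Psi$ by at most
$$-\zeta\tau m+\zeta^2\gamma(\tilde f)\le-\frac{\tau^2m}{4J}.$$
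Capping at 1 cannot increase $\Psi$, because $f\le1$. Hence at most $2J^2/\tau^2$ checks fail.

The total number of queries is therefore $O(J^2\tau^{-2}\theta^{-2\kappa}q^2d^r)\le N$. The running time is $(d/\theta)^{O(1)}$, since $e^{O(q)}=\theta^{-O(1)}$.

*The output is accurate.* In the last pass, all checks succeed. This gives the bound for $h$, as $3\tau\le\alpha$.

For a piece $UW$, let $P^+$ and $P^-$ be $UWf\gamma$ and $UW\tilde f\gamma$, divided by $2\gamma(UWF)$ and written in the coordinates $z$. Their sum is $(r,\eta)$-regular. By (5) and the checks in (c), their integrals of any monomial of degree at most $r$ differ by at most $O(R\tau\theta^{-2\kappa})$ plus the clipping error. This is at most $\eta d^{-r}$, so Lemma 9 applies.

Since $\mathcal K_s$ is affine invariant, we obtain
$$|\gamma(UW(f-\tilde f)K)|\le2\alpha\,\gamma(UWF)\qquad\text{for all }K\in\mathcal K_s.$$
The pieces and the final $U$ sum to 1 pointwise, and the final $U$ has $\gamma(UF)\le2\alpha m$. Summing gives
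$$|\gamma((f-\tilde f)K)|\le2\alpha\gamma(F)+2\gamma(UF)\le8\alpha m.\qquad∎$$

## 4 The Bandit Setting

A correct prediction reveals the true label. As in the Banditron, uniform exploration therefore gives access to a random subset of the labeled rounds. Lemma 5 already allows rounds in which nothing is sent.

**Bandit-PANEL.** In each round, compute $p_t$ as in Algorithm 1. With probability $1-\epsilon$, predict from $p_t$ and send nothing. With probability $\epsilon$, predict a uniformly random label, and perform Step 3 if it is correct. Use $\epsilon=\min\{1,(\sigma T)^{-1/3}\}$, and run SimHedge with $M=\epsilon/\sigma$.

**Theorem 12.** *For every $\mu\in(0,1)$ there is a constant $C$ such that Bandit-PANEL runs in time $(dkT/\sigma)^C$ and satisfies*
$$\mathbb E\sum_{t=1}^T\mathbb 1[\hat y_t\ne y_t]\le(1+\mu)\,\mathbb EL^*+(dk)^C\,T^{2/3}\sigma^{-1/3}(T/\sigma)^\mu.$$

*Proof.* The bound is trivial if $\sigma T<1$, so assume $\sigma T\ge1$. Given the past and $(x_t,y_t)$, Step 3 is performed with probability exactly $\epsilon/k$. Hence the hypothesis of Lemma 5 holds.

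Moreover, $\mathbb E_t\ell_t^Q(c)$ is $\epsilon/k$ times the value it would have if Step 3 were certain to be performed in round $t$. Lemma 4 therefore gives
$$(1-2\lambda)\sum_t\mathbb E_t[1-p_t(y_t)]\le\inf_c\bar L(c)+\frac k\epsilon\sum_Q\mathrm{Reg}_Q.$$

Exploration adds at most $\epsilon T$ expected mistakes. We have $1\le MT\le T/\sigma$ and $\sqrt{MT}/\epsilon=\epsilon T=T^{2/3}\sigma^{-1/3}$. Lemmas 5 and 6 finish the proof. ∎

## 5 Conclusions

Against a Gaussian-smoothed adversary, linear classifiers with any number of labels can be learned online in polynomial time with any fixed approximation ratio above 1. This holds under both feedback models, while ratio 1 is ruled out by known hardness results.

Several questions remain. Our additive term is polynomial in $T/\sigma$, and we do not know whether the logarithmic dependence of the realizable case can be kept efficiently. Lemma 10 uses Gaussian concentration, so general log-concave base measures would need a different argument. It is also open whether the bandit exponent can be lowered from $2/3$ to $1/2$.
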